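# Soft Penalties Certify Proximal Denoisers via a Sharp Poincaré Inequality for Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergent plug-and-play methods ask for a denoiser whose Jacobian is symmetric and positive semidefinite at every point. Training only penalizes violations on noisy samples. We show that such penalties force the denoiser to be close to a true proximal operator. The key is a new functional inequality: under any 1-strongly log-concave measure, the squared $L^2$ distance from a function to the convex functions is at most half the mean squared negative part of its Hessian. The constant is sharp in every dimension. Together with the Helmholtz decomposition, this gives dimension-free approximation by proximal operators and by cocoercive conservative (CoCo) denoisers. The bounds are global for strongly log-concave priors, and hold around each clean image for arbitrary priors. For any finite training set, sampling the penalties at combinations of three images gives a global bound with polynomial constants. Symmetry is essential: without it, a denoiser can pass the spectral test with probability $1-e^{-cn}$ and stay far from every monotone map.

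## 1 Introduction

In photon-limited imaging, an image $u\in\mathbb R^n$ is observed through a linear operator $K$ and Poisson counts $c$. A common reconstruction model is
$$
\min_u\ F(u)+G(u),\qquad G(u)=\lambda\langle \mathbf 1,\,Ku-c\log Ku\rangle, \tag{1}
$$
where $F$ is a prior term. Splitting algorithms access $F$ only through its proximal operator.

**Plug-and-play methods.** Plug-and-play (PnP) methods [2] put a learned Gaussian denoiser $D$ in the place of that operator. They still correspond to a model (1) when $D$ is the gradient of a convex function [3, 4]. For $D\in\mathcal C^1$, this means that the Jacobian $J=\nabla D$ is symmetric and positive semidefinite everywhere.

Wei et al. [1] call $D$ a $\gamma$-CoCo denoiser if it is a gradient and
$$
\langle D(x)-D(y),x-y\rangle\ge\gamma|D(x)-D(y)|^2\qquad\text{for all }x,y.
$$
Equivalently, $J=J^\top$ and $\|2\gamma J-I\|_*\le1$ everywhere, where $\|\cdot\|_*$ is the spectral norm. They prove convergence of PnP methods for (1) with such denoisers. They train with a Hamiltonian penalty on $\|J-J^\top\|_*$ and a spectral penalty on $\|2\gamma J-I\|_*$.

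**Challenges.** The theory needs both conditions on all of $\mathbb R^n$, while the loss sees only their averages over noisy images. Wei et al. list this gap as a limitation and report that violations survive training. It is therefore unclear whether the trained network is close to any proximal operator.

**Lipschitz property.** Sampled spectral penalties are also used in [5, 6]. Learned proximal networks [7] build convexity into the architecture instead. Pritchard and Parhi [8] favor that route because penalties enforce the hypotheses only approximately.

**Conservativeness.** Chao et al. [9] penalize Jacobian asymmetry in score models and characterize the case of zero penalty. Khelifa et al. [10] apply a weighted Helmholtz decomposition to score errors. Neither addresses convexity of the potential, which a proximal operator requires.

**Poincaré inequalities.** Under a strongly log-concave measure, the full Hessian controls the distance to affine functions [11]. Ferreira Pinto [12] proved a one-sided, first-order inequality on the cube, in which negative partial derivatives control the distance to coordinatewise increasing functions. To our knowledge, no dimension-free counterpart was known for convex functions.

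**Motivations.** A pointwise Jacobian condition is usually made global by integrating along segments. This fails for sampled penalties. The midpoint of two independent Gaussian samples has half their variance, so it lies in a region of exponentially small probability that training does not visit. Can the penalties certify a global property nevertheless?

**Contributions.**

- We prove a sharp, dimension-free Poincaré inequality for the distance to convex functions (Theorem 2.1).
- We deduce that the two penalties of [1] control the distance to proximal operators and, for Lipschitz networks, to exact CoCo denoisers (Theorems 2.5 and 2.6).
- We give a sampling rule that certifies closeness to a single CoCo denoiser on an arbitrary finite training set (Theorem 3.1).
- We show that the Hamiltonian penalty cannot be dropped, and that some loss in the cocoercivity constant is unavoidable (Theorem 4.1).

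## 2 Nearly CoCo denoisers

In this section, we first treat scalar potentials, then vector fields, and finally combine the two.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\mu$ for its $L^2(\mu)$ norm. For a symmetric matrix, $B=B_+-B_-$ is the splitting into positive and negative parts, with $B_\pm\succeq0$. Throughout, $Z\sim\mathcal N(0,I)$. For a prior $\pi$, the noisy law is $\mu_\sigma=\pi*\mathcal N(0,\sigma^2I)$.

A probability measure $\mu=e^{-V}dy$ is **strongly log-concave with scale $\tau$** if $V\in\mathcal C^\infty(\mathbb R^n)$ and $\nabla^2V\succeq\tau^{-2}I$. It then satisfies the Poincaré inequality $\operatorname{Var}_\mu f\le\tau^2\|\nabla f\|_\mu^2$ [13]. If $\pi$ has scale $\tau_0$, then $\mu_\sigma$ has scale $(\tau_0^2+\sigma^2)^{1/2}$. Any scale of $\mu_\sigma$ is at least $\sigma$.

A **denoiser** is a locally Lipschitz map $D:\mathbb R^n\to\mathbb R^n$ with $D,J\in L^2(\mu)$. Put $S=\frac12(J+J^\top)$ and $A=\frac12(J-J^\top)$. The **defect** of $D$ is
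$$
\Delta_\mu=\big(\|A\|_\mu^2+\|S_-\|_\mu^2\big)^{1/2}.
$$
This is the root mean square distance from $J$ to the symmetric positive semidefinite matrices. Since $|B|^2\le n\|B\|_*^2$, the defect per pixel is controlled by the two penalties:
$$
\frac{\Delta_\mu^2}{n}\le\frac14\,\mathbb E_\mu\|J-J^\top\|_*^2+\frac1{4\gamma^2}\,\mathbb E_\mu\big(\|2\gamma J-I\|_*-1\big)_+^2. \tag{2}
$$
If $D$ is $L$-Lipschitz, the right side is at most $\frac L2\mathbb E_\mu\|J-J^\top\|_*+\frac L{2\gamma}\mathbb E_\mu(\|2\gamma J-I\|_*-1)_+$. So the first powers used in [1] also suffice.

### 2.1 Nearly convex potentials

**Theorem 2.1** (Proof in Appendix A.2). *Let $\mu$ be strongly log-concave with scale $\tau$. For every $f\in L^2(\mu)\cap W^{2,2}_{\rm loc}(\mathbb R^n)$, there is a convex function $g:\mathbb R^n\to\mathbb R$ such that*
$$
\int(f-g)^2\,d\mu\ \le\ \frac{\tau^4}{2}\int\big|(\nabla^2f)_-\big|^2\,d\mu. \tag{3}
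$$
*The constant $\tau^4/2$ is optimal in every dimension.*

**Remark 2.2.** With the full Hessian on the right and $g$ affine, (3) follows from [11] and the Poincaré inequality, with the same constant. Theorem 2.1 shows that positive curvature costs nothing, however large it is and however its directions vary.

**Remark 2.3.** The proof takes a measure $\mu_0$ that lies below $\mu$ in convex order. It builds a source measure whose score is, up to a vanishing term, the difference of its optimal transport maps to $\mu_0$ and to $\mu$. When $\mu_0$ is a point mass, this is the moment measure construction [14], which Fathi [15] used to obtain positive Stein kernels. We were led to it by the log-determinant barrier for convexity constraints [16] and by Donaldson's curvature formulas for Abreu's equation [17].

### 2.2 Nearly conservative denoisers

As noted in [1], the matrices $S$ and $A$ need not be the Jacobians of the Helmholtz components of $D$. The next lemma bounds the discrepancy. It is a standard consequence of Bochner's identity.

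**Lemma 2.4** (Proof in Appendix A.3). *Let $\mu$ be strongly log-concave with scale $\tau$. Every denoiser can be written as $D=\nabla f+w$, where $f\in W^{1,2}(\mu)\cap W^{2,2}_{\rm loc}$, $\operatorname{div}(we^{-V})=0$, and*
$$
\|\nabla^2f-S\|_\mu^2+\tau^{-2}\|w\|_\mu^2\le\|A\|_\mu^2.
$$

In particular, $\|(\nabla^2f)_-\|_\mu\le\|S_-\|_\mu+\|A\|_\mu\le\sqrt2\,\Delta_\mu$. Applying Theorem 2.1 and setting $r=f-g$ gives a Helmholtz decomposition with a convex potential:
$$
D=\nabla g+\nabla r+w,\qquad g\text{ convex},\qquad\|r\|_\mu\le\tau^2\Delta_\mu,\qquad\|w\|_\mu\le\tau\Delta_\mu. \tag{4}
$$

### 2.3 Characterization of nearly CoCo denoisers

If $\psi$ is convex and differentiable, then $\nabla\psi$ is the proximal operator of the weakly convex function $\psi^*-\frac12|\cdot|^2$ [4]. Write $P_sD(y)=\mathbb E\,D(y+sZ)$ for the denoiser averaged over added noise.

**Theorem 2.5** (Proof in Appendix A.4). *Let $D$ be a denoiser for the measure considered in each part.*

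*(i) Suppose that $\mu_\sigma$ is strongly log-concave with scale $\tau$. Let $0<s<\sigma$ and $\sigma'=(\sigma^2-s^2)^{1/2}$. There is a smooth convex $\psi$ with*
$$
\|P_sD-\nabla\psi\|_{\mu_{\sigma'}}\le\frac{2\tau^2}{s}\,\Delta_{\mu_\sigma}.
$$

*(ii) Let $x$ be any image and $\mu=\mathcal N(x,\sigma^2I)$. There is a convex $\psi_x$ with*
$$
\|D-\nabla\psi_x\|_\mu^2\le9\sigma^2\,\Delta_\mu\,\|J\|_\mu.
$$

Part (ii) can be averaged over an arbitrary prior. By Cauchy–Schwarz, the mean squared distance per pixel is then at most
$$
9\sigma^2\,\frac{\Delta_{\mu_\sigma}}{\sqrt n}\,\big(\mathbb E_{\mu_\sigma}\|J\|_*^2\big)^{1/2}.
$$
By (2), this involves only spectral norms of Jacobians on noisy samples.

To obtain a cocoercive approximant, we use a global Lipschitz bound on the network. Let $v^2=\frac1n\mathbb E|Y-\mathbb EY|^2$, $Y\sim\mu_\sigma$, be the variance per pixel. If $\mu_\sigma$ has scale $\tau$, then $v\le\tau$.

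**Theorem 2.6** (Proof in Appendix A.5). *Let $\mu_\sigma$ be strongly log-concave with scale $\tau$. Let $D$ be $L$-Lipschitz with $\Delta_{\mu_\sigma}\le d\sqrt n$, where $0<d<L\sigma^2/\tau^2$. For every $0<\gamma'\le1/(8L)$, there is a smooth $\gamma'$-CoCo denoiser $\widehat D$ with*
$$
\frac1{\sqrt n}\|D-\widehat D\|_{\mu_\sigma}\le\frac{4\tau}{\gamma'}\sqrt{\frac dL}+8\gamma'L^2v. \tag{5}
$$

Thus, for fixed $L,\sigma,\tau$, any accuracy per pixel is reached with a constant $\gamma'$ and a penalty level $d$ that do not depend on the image size.

**Remark 2.7.** Write $\widehat D=\operatorname{Prox}_{F/\beta}$ with $\beta=\sigma^{-2}$. A fixed point $(u,b)$ of PnP-ADMM run with $D$ satisfies $-\beta b\in\partial G(u)$ and $u=D(u+b)$. With $\hat u=\widehat D(u+b)$, we get $\beta(u-\hat u)\in\partial F(\hat u)+\partial G(u)$. So the size of $D-\widehat D$ at the denoiser's input measures the failure of stationarity for (1).

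## 3 Training strategy

For a multimodal prior, noisy samples alone cannot give a global statement. Let $\pi$ be uniform on $\pm Re_1$ with $R=\sigma\sqrt n$, and let $D(y)=-\max\{-R,\min\{2y_1,R\}\}\,e_1$. Then $J=0$ outside an exponentially rare set. However, $\mathbb E\langle D(Y),Y\rangle=-(1+o(1))R^2$, and this expectation is nonnegative for every monotone map. Hence $D$ is at distance of order $\sigma\sqrt n$ from all of them.

The remedy is to evaluate the penalties between images as well, in the manner of mixup [18]. Given arbitrary images $x_1,\dots,x_M$, let $\mu_{ij}$ be the law of
$$
x_1+\xi\,(x_i-x_1)+\xi'\,(x_j-x_1)+\sigma Z,
$$
where $\xi,\xi'\sim\mathcal N(0,1)$ and $Z$ are independent. The denoising term of the loss is unchanged.

**Theorem 3.1** (Proof in Appendix A.6). *Let $\pi$ be uniform on $x_1,\dots,x_M$, and put $\tau^2=\sigma^2+2\max_i|x_i-x_1|^2$. Let $D$ be $L$-Lipschitz with $\Delta_{\mu_{ij}}\le d\sqrt n$ for all $i,j$, where $0<d\le L\sigma^2/(4\tau^2)$. For every $0<\gamma'\le1/(8L)$, there is a single smooth $\gamma'$-CoCo denoiser $\widehat D$ with*
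$$
\frac1{\sqrt n}\|D-\widehat D\|_{\mu_\sigma}\le\frac{6\tau}{\gamma'}\sqrt{\frac{M\tau}{\sigma}}\Big(\frac dL\Big)^{1/4}+8\gamma'L^2v.
$$

The largest $\Delta_{\mu_{ij}}$ is at most $M$ times the defect under a uniformly random pair $(i,j)$. A polynomially small average penalty is therefore enough.

## 4 Limits of sampled penalties

Both examples below use $\mu=\mathcal N(0,\operatorname{diag}(n,1,\dots,1))$ on $\mathbb R^{n+1}$, with $n$ even and large. Up to a rotation, this is a constant image of random brightness plus unit noise. Here $\tau=\sqrt n$ and $v\le\sqrt2$.

**Theorem 4.1** (Proof in Appendix A.7). *Fix $\gamma,\gamma'>0$. There are $L,c>0$, independent of $n$, with the following properties.*

*(i) Some smooth $L$-Lipschitz $D$ satisfies $\|2\gamma J-I\|_*\le1$ with $\mu$-probability at least $1-e^{-cn}$, yet $\|D-\widehat D\|_\mu\ge c\sqrt n$ for every monotone $\widehat D$.*

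*(ii) Some smooth, conservative, $L$-Lipschitz $D$ satisfies the same spectral condition with the same probability, yet $\|D-\widehat D\|_\mu\ge c\sqrt n$ for every $\gamma'$-CoCo denoiser $\widehat D$.*

Part (i) identifies a second role for the Hamiltonian penalty. Besides promoting a potential, it is what allows the spectral penalty to imply global monotonicity. Part (ii) shows that a term that does not vanish with $d$ must appear in (5).

## 5 Conclusion and Limitation

Negative curvature on typical points controls the distance to convex functions, with a sharp constant that does not depend on the dimension. Consequently, a denoiser with small Hamiltonian and spectral penalties is close to an exact proximal operator, even though the constraints may fail at many points.

The approximants are shown to exist, but we give no efficient way to compute them. Closeness is measured on noisy images, and PnP iterates need not follow that law. The results therefore do not imply that PnP converges with the original network. Theorems 2.6 and 3.1 use a global Lipschitz constant, and we do not claim that their exponents are optimal. All penalties are population averages, and we report no experiments.

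## A Technical Appendices

### A.1 Facts on optimal transport

We use two published results.

**(T1)** (Brenier–McCann [19].) Let $\nu,\mu$ be probability measures on $\mathbb R^n$, with $\nu$ absolutely continuous. There is a convex $\phi$ whose gradient pushes $\nu$ to $\mu$, and $\nabla\phi$ is unique $\nu$-almost everywhere.

**(T2)** (Caffarelli's regularity theorem, for an unbounded source [20].) Suppose that $\nu$ has a positive, locally Lipschitz density on $\mathbb R^n$. Suppose that $\mu$ lives on an open ball, with a density that is smooth and positive on the closed ball. Then $\phi\in\mathcal C^2(\mathbb R^n)$, $\nabla^2\phi\succ0$, and $\nabla\phi$ takes values in the ball.

For the next lemma, $\Omega$ is an open ball and $\mu=e^{-V}\mathbf 1_\Omega\,dy$ is a probability measure, with $V\in\mathcal C^\infty(\overline\Omega)$ and $\nabla^2V\succeq I$. The lemma is Talagrand's inequality with the remainder of [21], taken along a generalized geodesic [22].

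**Lemma A.1.** *Let $Y$ have a positive continuous density on $\mathbb R^n$. Let $\phi_0,\phi_1\in\mathcal C^2(\mathbb R^n)$ have positive definite Hessians and gradients in $\Omega$. Put*
$$
X_i=\nabla\phi_i(Y),\qquad H_i=\nabla^2\phi_i(Y),\qquad\Lambda=H_1^{-1/2}H_0H_1^{-1/2}.
$$
*If $X_1\sim\mu$ and $X_0\sim\mu_0$, then*
$$
\mathbb E|X_0-X_1|^2+\mathbb E|(I-\Lambda)_+|^2\le2\,\mathrm{KL}(\mu_0\,|\,\mu).
$$

*Proof.* Assume that the right side is finite. Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $\Lambda$. For $t\in[0,1]$, put $W_t=(1-t)X_1+tX_0$. This is the image of $Y$ under the gradient of a function with positive definite Hessian, which is an injective map. By the change of variables formula, the logarithm of the density of $W_t$ relative to $\mu$, evaluated at $W_t$, is
$$
\ell_t=V(W_t)-V(X_1)-\sum_j\log\big(1+t(\lambda_j-1)\big).
$$
Thus $\mathbb E\ell_t\ge0$ and $\mathbb E\ell_1=\mathrm{KL}(\mu_0|\mu)$.

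The function $t\mapsto\ell_t$ is convex and $\ell_0=0$. Hence $\ell_1-\ell_t/t$ is nonnegative, and its expectation is at most $\mathrm{KL}(\mu_0|\mu)$. As $t\downarrow0$, it converges to
$$
V(X_0)-V(X_1)-\langle\nabla V(X_1),X_0-X_1\rangle+\sum_j(\lambda_j-1-\log\lambda_j).
$$
The claim follows from Fatou's lemma, $\nabla^2V\succeq I$, and $\lambda-1-\log\lambda\ge\frac12(1-\lambda)_+^2$. ∎

### A.2 Proof of Theorem 2.1

By scaling, let $\tau=1$. Part 1 reduces the theorem to a dual estimate on a ball. Part 2 constructs the source measure, Part 3 bounds its Fisher information, and Part 4 concludes.

**Part 1: reduction.** It suffices to prove (3) for the normalized restriction of $\mu$ to each ball $\Omega=B(0,R)$. Indeed, the normalization cancels, and we obtain convex functions $g_R$ on these balls. We may assume that the right side of (3) is finite. Then the functions $(f-g_R)\mathbf 1_{B(0,R)}$ are bounded in $L^2(\mu)$, so they have a weak limit point $f-g$ as $R\to\infty$. Convex functions form a closed convex cone in $L^2$ of each ball, and this cone is weakly closed. Hence $g$ has a convex representative on $\mathbb R^n$, and (3) follows by weak lower semicontinuity.

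From now on, $\mu$ denotes the restriction to $\Omega$. By density in $W^{2,2}(\Omega)$, we may assume $f\in\mathcal C^\infty(\overline\Omega)$.

Let $\mathcal C\subset L^2(\mu)$ be the cone of convex functions. By Moreau's decomposition, $\operatorname{dist}(f,\mathcal C)$ is the supremum of $\int fh\,d\mu$ over all $h$ with $\|h\|_\mu\le1$ and
$$
\int\varphi h\,d\mu\le0\qquad\text{for all }\varphi\in\mathcal C. \tag{6}
$$
So we must show that (6) implies
$$
\int fh\,d\mu\le\frac1{\sqrt2}\,\|h\|_\mu\,\|(\nabla^2f)_-\|_\mu. \tag{7}
$$

We may also assume that $h\in\mathcal C_c^\infty(\Omega)$ and that (6) holds for every finite convex $\varphi$ on $\Omega$. To see this, fix a smooth probability density $\omega$ with compact support in $\Omega$. Define $h_\varepsilon\mu$ as the image of $h\mu\otimes\omega$ under $(x,z)\mapsto(1-\varepsilon)x+\varepsilon z$. Then $h_\varepsilon\in\mathcal C_c^\infty(\Omega)$ and $h_\varepsilon\to h$ in $L^2(\mu)$. Property (6) passes to $h_\varepsilon$, because $x\mapsto\int\varphi((1-\varepsilon)x+\varepsilon z)\,\omega(z)\,dz$ is bounded and convex on $\Omega$.

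Taking $\varphi=\pm1$ gives $\int h\,d\mu=0$. For small $\eta>0$, set
$$
\mu_1=\mu,\qquad\mu_0=(1+\eta h)\mu.
$$
Both are probability measures with smooth positive densities on $\overline\Omega$, and
$$
\mathcal K:=\mathrm{KL}(\mu_0|\mu)=\tfrac12\eta^2\|h\|_\mu^2+O(\eta^3). \tag{8}
$$

**Part 2: a common source.** Fix $\delta>0$. We claim that there are convex $R$-Lipschitz functions $\phi_0,\phi_1$ on $\mathbb R^n$ such that $\nabla\phi_i$ pushes the probability measure
$$
\nu=e^{-\Phi}dy,\qquad\Phi=\phi_1-\phi_0+\tfrac\delta2|y|^2+\text{const}, \tag{9}
$$
to $\mu_i$ for $i=0,1$.

Let $\mathcal X$ be the set of pairs of convex $R$-Lipschitz functions that vanish at the origin. It is convex, and compact for locally uniform convergence. A pair in $\mathcal X$ defines $\nu$ by (9). Since $\nu$ has a positive density, (T1) gives a unique pair in $\mathcal X$ whose gradients push $\nu$ to $\mu_0$ and $\mu_1$.

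This self-map of $\mathcal X$ is continuous. If the input pairs converge, the measures $\nu$ converge in total variation, by dominated convergence. Along any convergent subsequence of output pairs, the gradients converge almost everywhere, by convexity. The limits push the limiting $\nu$ to $\mu_0$ and $\mu_1$, and uniqueness in (T1) identifies them. The Schauder–Tychonoff theorem now gives a fixed point, which proves the claim.

By (T2), $\phi_0$ and $\phi_1$ are $\mathcal C^2$ with positive definite Hessians. Let $Y\sim\nu$, and use the notation of Lemma A.1. Then
$$
\nabla\Phi(Y)=X_1-X_0+\delta Y. \tag{10}
$$
The measure $\nu$ has Gaussian tails. Integration by parts with cutoffs gives
$$
\mathbb E\operatorname{div}q(Y)=\mathbb E\langle q(Y),\nabla\Phi(Y)\rangle \tag{11}
$$
for every $\mathcal C^1$ field $q$ of at most linear growth whose divergence is nonnegative or $\nu$-integrable. Taking $q=\nabla\phi_i$ shows that $\mathbb E\operatorname{tr}H_i<\infty$.

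We next show that the term $\delta Y$ in (10) is small. This uses the link between convex order and maximal correlation [23]. The conjugate $\phi_1^*$ is $\mu$-integrable, since $\phi_1^*(X_1)=\langle Y,X_1\rangle-\phi_1(Y)$. Being convex, it is therefore finite on $\Omega$. By Fenchel's inequality and (6),
$$
\mathbb E\langle Y,X_0\rangle\le\mathbb E\phi_1(Y)+\int\phi_1^*\,d\mu_0\le\mathbb E\phi_1(Y)+\int\phi_1^*\,d\mu=\mathbb E\langle Y,X_1\rangle.
$$
With $q(y)=y$, (11) now gives $n=\mathbb E\langle Y,X_1-X_0\rangle+\delta\,\mathbb E|Y|^2\ge\delta\,\mathbb E|Y|^2$. Hence
$$
\mathbb E|\delta Y|^2\le n\delta. \tag{12}
$$

**Part 3: the Fisher information.** Put $\mathcal I=\mathbb E|\nabla\Phi(Y)|^2<\infty$. We first derive Kolesnikov's estimate [24] in this setting:
$$
\mathbb E|H_1|^2\le\mathcal I. \tag{13}
$$
For a unit vector $e$, apply Lemma A.1 with $\phi_1(\cdot+te)$ in place of $\phi_0$. Relative entropy is preserved by the injective map $\nabla\phi_1$, so
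$$
\mathbb E|\nabla\phi_1(Y+te)-\nabla\phi_1(Y)|^2\le2k(t),\qquad k(t):=\mathbb E[\Phi(Y+te)-\Phi(Y)].
$$
We have $k'(t)=\int\partial_e\Phi(y)\,e^{-\Phi(y-te)}dy$. Differentiating once more, which the Gaussian tails allow, gives $k(0)=k'(0)=0$ and $k''(0)=\mathbb E(\partial_e\Phi)^2$. Divide by $t^2$ and use Fatou's lemma to get $\mathbb E|H_1e|^2\le\mathbb E(\partial_e\Phi)^2$. Summing over an orthonormal basis proves (13).

Now put $a^2=\mathbb E|X_0-X_1|^2$ and $b^2=\mathbb E|(I-\Lambda)_+|^2$. By Lemma A.1, $a^2+b^2\le2\mathcal K$. We bound $\mathcal I$ in two ways. First, (10) and (12) give
$$
\sqrt{\mathcal I}\le a+\sqrt{n\delta}.
$$
Second, (11) with $q=\nabla\Phi$, followed by (13), gives
$$
\mathcal I=\mathbb E\operatorname{tr}(H_1-H_0)+n\delta=\mathbb E\operatorname{tr}\big(H_1(I-\Lambda)\big)+n\delta\le b\sqrt{\mathcal I}+n\delta.
$$
Thus $\sqrt{\mathcal I}\le b+\sqrt{n\delta}$ as well. Since $\min\{a,b\}^2\le\mathcal K$,
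$$
\sqrt{\mathcal I}\le\sqrt{\mathcal K}+\sqrt{n\delta}. \tag{14}
$$

**Part 4: conclusion.** Let $C_f$ bound $|\nabla f|$ and $\|\nabla^2f\|_*$ on $\Omega$. We use Taylor's formula, then (10) and (12), and then (11) with $q=\nabla f\circ\nabla\phi_1$:
$$
\begin{aligned}
\eta\int fh\,d\mu&=\mathbb Ef(X_0)-\mathbb Ef(X_1)\\
&\le\mathbb E\langle\nabla f(X_1),X_0-X_1\rangle+\tfrac12C_f\,a^2\\
&\le-\mathbb E\langle\nabla f(X_1),\nabla\Phi(Y)\rangle+C_f\sqrt{n\delta}+C_f\mathcal K\\
&=-\mathbb E\operatorname{tr}\big(\nabla^2f(X_1)\,H_1\big)+C_f\sqrt{n\delta}+C_f\mathcal K.
\end{aligned}
$$
Since $H_1\succeq0$ and $X_1\sim\mu$, (13) bounds the first term on the last line by $\|(\nabla^2f)_-\|_\mu\sqrt{\mathcal I}$. Insert (14) and let $\delta\to0$:
$$
\eta\int fh\,d\mu\le\|(\nabla^2f)_-\|_\mu\sqrt{\mathcal K}+C_f\mathcal K.
$$
Divide by $\eta$, use (8), and let $\eta\to0$. This proves (7), and hence (3).

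For sharpness, take $\mu=\mathcal N(0,I)$ and $f(y)=1-y_1^2$. Gaussian integration by parts gives $\int fg\,d\mu\le0$ for every convex $g\in L^2(\mu)$. Hence $\|f-g\|_\mu^2\ge\|f\|_\mu^2=2$, while $|(\nabla^2f)_-|^2=4$. ∎

### A.3 Proof of Lemma 2.4

By the Poincaré inequality, the gradients of $W^{1,2}(\mu)$ functions form a closed subspace of $L^2(\mu)$. Let $\nabla f$ be the projection of $D$ onto it, and put $w=D-\nabla f$. Then $\operatorname{div}w=\langle\nabla V,w\rangle$ in distributions. Interior elliptic regularity gives $f\in W^{2,2}_{\rm loc}$. The symmetric and antisymmetric parts of $\nabla w$ are $S-\nabla^2f$ and $A$.

For a compactly supported $W^{1,2}$ field $q$, two integrations by parts give Bochner's identity:
$$
\|\operatorname{div}q-\langle\nabla V,q\rangle\|_\mu^2=\|\operatorname{sym}\nabla q\|_\mu^2-\|\operatorname{skew}\nabla q\|_\mu^2+\int\langle\nabla^2V\,q,q\rangle\,d\mu.
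$$
Take $q=\chi_Rw$, where $0\le\chi_R\le1$ is a smooth cutoff, equal to $1$ on $B(0,R)$, with $|\nabla\chi_R|\le1/R$. As $R\to\infty$, the left side is at most $R^{-2}\|w\|_\mu^2$, and $\operatorname{skew}\nabla q\to A$ in $L^2(\mu)$. Fatou's lemma gives the claim. ∎

### A.4 Proof of Theorem 2.5

**(i)** Apply (4) with $\mu=\mu_\sigma$, and put $\psi=P_sg$. The density of $\mu_\sigma$ is at least $c\exp(-(|y|+C)^2/(2\sigma^2))$ for some $c,C>0$. Since $s<\sigma$, the operator $P_s$ therefore sends $L^2(\mu_\sigma)$ to finite smooth functions. So $\psi$ is smooth and convex, and
$$
P_sD-\nabla\psi=\nabla P_sr+P_sw.
$$
We have $\nabla P_sr(y)=s^{-1}\mathbb E[r(y+sZ)Z]$. Bessel's inequality gives $|\nabla P_sr|^2\le s^{-2}P_s(r^2)$, and Jensen's inequality gives $|P_sw|^2\le P_s(|w|^2)$. Integrating against $\mu_{\sigma'}$ yields
$$
\|P_sD-\nabla\psi\|_{\mu_{\sigma'}}\le\Big(\frac{\tau^2}{s}+\tau\Big)\Delta_{\mu_\sigma}\le\frac{2\tau^2}{s}\Delta_{\mu_\sigma}.
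$$

**(ii)** By translation and scaling, let $x=0$ and $\sigma=1$. Note that $0\le\Delta_\mu\le\|J\|_\mu$. If $\Delta_\mu=0$, use (4). If $\Delta_\mu=\|J\|_\mu$, take $\psi_x$ linear and use the Poincaré inequality.

Otherwise define $\rho\in(0,1)$ by $1-\rho=\Delta_\mu/\|J\|_\mu$. Let $T\varphi(y)=\mathbb E\,\varphi(\rho y+\sqrt{1-\rho^2}\,Z)$ be the Ornstein–Uhlenbeck operator. With $g,r,w$ from (4), the function $\psi_x=\rho^{-1}Tg$ is convex, and
$$
D-\nabla\psi_x=(D-TD)+Tw+\rho^{-1}\nabla Tr.
$$
The operator $T$ multiplies the $k$-th Hermite component by $\rho^k$. We have $(1-\rho^k)^2\le k(1-\rho)$ and $k\rho^{2k-2}\le(1-\rho)^{-1}$. Therefore
$$
\|D-\nabla\psi_x\|_\mu\le\sqrt{1-\rho}\,\|J\|_\mu+\Delta_\mu+\frac{\Delta_\mu}{\sqrt{1-\rho}}\le3\sqrt{\Delta_\mu\|J\|_\mu}.\qquad∎
$$

### A.5 Proof of Theorem 2.6

We use a version with errors of the conjugation argument for smooth convex interpolation [25].

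**Lemma A.2.** *Let $D$ be $L$-Lipschitz, $0<\gamma'\le1/(8L)$, $\delta=8\gamma'L^2$, and $m\in\mathbb R^n$. Let $\psi_i$ and $E_i\ge0$ be finite families of real functions such that, for all $i,j,x,y$,*
$$
\psi_i(x)\ge\psi_j(y)+\langle D(y),x-y\rangle-\tfrac\delta4|x-y|^2-E_i(x)-E_j(y). \tag{15}
$$
*Then there is a $\gamma'$-cocoercive gradient $\widehat D$ such that, for all $j,y$,*
$$
|\widehat D(y)-D(y)|\le\delta|y-m|+2\sqrt{E_j(y)/\gamma'}.
$$

*Proof.* Put $\tilde\psi_i=\psi_i+\frac\delta2|\cdot-m|^2$ and $\widetilde D=D+\delta(\cdot-m)$. Since $\delta\le L$, the map $\widetilde D$ is $2L$-Lipschitz. Thus $\frac{\gamma'}2|\widetilde D(x)-\widetilde D(y)|^2\le\frac\delta4|x-y|^2$, and (15) gives
$$
\tilde\psi_i(x)\ge\tilde\psi_j(y)+\langle\widetilde D(y),x-y\rangle+\tfrac{\gamma'}2|\widetilde D(x)-\widetilde D(y)|^2-E_i(x)-E_j(y). \tag{16}
$$
Define
$$
Q(p)=\sup_{i,x}\Big\{\langle x,p\rangle-\tilde\psi_i(x)+\tfrac{\gamma'}2|p-\widetilde D(x)|^2-E_i(x)\Big\}.
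$$
By (16), $Q(\widetilde D(y))-\langle y,\widetilde D(y)\rangle\le-\tilde\psi_j(y)+E_j(y)$. So $Q$ is proper, closed and $\gamma'$-strongly convex, and $\widehat D=\nabla Q^*$ is a $\gamma'$-cocoercive gradient.

The point $\widehat D(y)$ minimizes $Q-\langle y,\cdot\rangle$. Bounding $Q$ from below by its term of index $(j,y)$, we obtain
$$
-\tilde\psi_j(y)+\tfrac{\gamma'}2|\widehat D(y)-\widetilde D(y)|^2-E_j(y)\le-\tilde\psi_j(y)+E_j(y).
$$
This is the claim. ∎

Now we prove Theorem 2.6. Let $s=\tau\sqrt{d/L}<\sigma$, and take $\psi$ from Theorem 2.5(i). Since $|P_sD-D|\le Ls\sqrt n$,
$$
\|D-\nabla\psi\|_{\mu_{\sigma'}}\le\Big(\frac{2\tau^2d}{s}+Ls\Big)\sqrt n=3Ls\sqrt n. \tag{17}
$$
By convexity and Young's inequality, (15) holds for the single function $\psi$ with $E=|D-\nabla\psi|^2/\delta$. Apply Lemma A.2 with $m$ the mean of $\mu_\sigma$:
$$
\frac1{\sqrt n}\|\widehat D-D\|_{\mu_{\sigma'}}\le\delta v+\frac{6Ls}{\sqrt{\delta\gamma'}}=8\gamma'L^2v+\frac{3s}{\sqrt2\,\gamma'}.
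$$
The map $\widehat D-D$ is $\frac9{8\gamma'}$-Lipschitz. Adding the noise $sZ$ therefore gives
$$
\|\widehat D-D\|_{\mu_\sigma}\le\|\widehat D-D\|_{\mu_{\sigma'}}+\frac{9s\sqrt n}{8\gamma'}. \tag{18}
$$
Since $3/\sqrt2+9/8<4$, (5) holds with strict inequality. Mollification preserves $\gamma'$-cocoercive gradients and changes $\widehat D$ by an arbitrarily small uniform amount. So $\widehat D$ may be taken smooth. ∎

### A.6 Proof of Theorem 3.1

Let $s=\tau\sqrt{d/L}\le\sigma/2$, $\sigma'^2=\sigma^2-s^2$, $\varepsilon=3Ls\sqrt n$ and $\kappa=2\tau/\sigma$. Let $\mu'_{ij}$ be $\mu_{ij}$ with $\sigma'$ in place of $\sigma$, and let $\nu_i=\mathcal N(x_i,\sigma'^2I)$.

The measures $\mu_{ij}$ and $\mu'_{ij}$ are Gaussian with scale $\tau$. As in (17), there are smooth convex functions $\psi_{ij}=\psi_{ji}$ with $\|D-\nabla\psi_{ij}\|_{\mu'_{ij}}\le\varepsilon$. Normalize them by $\int\psi_{ij}\,d\nu_1=0$.

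On the line, both $\mathcal N(0,1)$ and $\mathcal N(a,1)$ are at most $\sqrt{e(1+a^2)}$ times $\mathcal N(0,1+a^2)$. Apply this after whitening, with $a\le\max_i|x_i-x_1|/\sigma'$. It gives
$$
\nu_1\le\kappa\mu'_{i1},\qquad\nu_i\le\kappa\mu'_{i1},\qquad\mu'_{i1}\le\kappa\mu'_{ij}.
$$
In particular, $\|D-\nabla\psi_{ij}\|_{\nu_i}\le\kappa\varepsilon$.

Let $\varphi=\psi_{ij}-\psi_{i1}$. Then $\|\nabla\varphi\|_{\mu'_{i1}}\le2\sqrt\kappa\,\varepsilon$. By the Poincaré inequality for $\mu'_{i1}$, there is a constant $c_0$ such that $\|\varphi-c_0\|_{\nu_1}$ and $\|\varphi-c_0\|_{\nu_i}$ are both at most $2\tau\kappa\varepsilon$. The normalization forces $|c_0|\le2\tau\kappa\varepsilon$. Hence $\|\varphi\|_{\nu_i}\le4\tau\kappa\varepsilon$.

With $\delta=8\gamma'L^2$, set
$$
\psi_i=\psi_{i1},\qquad E_i=\sum_{j=1}^M\Big(|\psi_{ij}-\psi_{i1}|+\delta^{-1}|D-\nabla\psi_{ij}|^2\Big).
$$
Convexity of $\psi_{ij}=\psi_{ji}$ and Young's inequality give (15). Using $L\le1/(8\gamma')$ and $\kappa s\le\tau$,
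$$
\frac1{n\gamma'}\int E_i\,d\nu_i\le\frac{M}{n\gamma'}\Big(4\tau\kappa\varepsilon+\frac{\kappa^2\varepsilon^2}{\delta}\Big)\le\frac{21}{4}\cdot\frac{M\tau^2s}{\sigma\gamma'^2}.
$$
Apply Lemma A.2 with $m$ the mean of $\mu_\sigma$. Average over $\mu_{\sigma'}=\frac1M\sum_i\nu_i$ and use (18):
$$
\frac1{\sqrt n}\|\widehat D-D\|_{\mu_\sigma}\le8\gamma'L^2v+\frac{\sqrt{21}\,\tau}{\gamma'}\sqrt{\frac{Ms}{\sigma}}+\frac{9s}{8\gamma'}<8\gamma'L^2v+\frac{6\tau}{\gamma'}\sqrt{\frac{Ms}{\sigma}}.
$$
Substitute the value of $s$ and mollify as before. ∎

### A.7 Proof of Theorem 4.1

We take $D(y)=\sqrt n\,U(y/\sqrt n)$, which has the same Jacobians as $U$. The rescaled variable is $\zeta=(t,z)$, with $t\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I_n/n)$ independent. For each fixed $\theta>0$, the shell $\{\,||z|^2-1|\le\theta\,\}$ has probability at least $1-e^{-cn}$. It suffices to check the spectral condition on such a shell, and to bound the $L^2$ distance for $U$ from below by a constant. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$.

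**(i)** Let $\Theta$ be an antisymmetric orthogonal $n\times n$ matrix, and let $\varepsilon=1/25$. Choose smooth functions $p,q$ on $\mathbb R$ such that:

- $p\ge\varepsilon$, with $p=5/\varepsilon$ for $|t|\le\frac12$ and $p=\varepsilon$ for $|t|\ge1$;
- $|q'|\le3$, with $q=\operatorname{sign}t$ for $|t|\ge\frac12$.

Define
$$
U(\zeta)=\varepsilon\zeta+\chi(|z|)\Big(-\tfrac12p'(t)(|z|^2-1),\ \ (p(t)-\varepsilon)z+q(t)\Theta z\Big).
$$
This map is $C_0$-Lipschitz, with $C_0$ independent of $n$. For $|z|<2$,
$$
\operatorname{sym}\nabla U=\begin{pmatrix}\varepsilon-\frac12p''(|z|^2-1)&\frac12q'(\Theta z)^\top\\[2pt]\frac12q'\Theta z&pI\end{pmatrix}.
$$
Wherever $q'\ne0$, we have $q'^2\le9<20=4\varepsilon p$. So $\operatorname{sym}\nabla U\succeq c_0I$ on a shell of fixed width $\theta\le0.1$, with $c_0>0$ independent of $n$. The condition $\|2\gamma J-I\|_*\le1$ is equivalent to $\gamma J^\top J\preceq S$. It therefore holds on the shell for the map $c_0U/(\gamma C_0^2)$.

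It remains to show that $U$ is far from every monotone $\widehat U$. The map $\zeta\mapsto\zeta'=(-t,\Theta z)$ preserves the law of $\zeta$. On the shell and for $t\in[1,2]$, we have $|\zeta-\zeta'|^2\le19$ and
$$
\langle U(\zeta)-U(\zeta'),\zeta-\zeta'\rangle=\varepsilon|\zeta-\zeta'|^2-2|z|^2\le-1.
$$
Monotonicity of $\widehat U$ then forces $|U-\widehat U|(\zeta)+|U-\widehat U|(\zeta')\ge1/5$. This event has probability at least $0.1$ for large $n$, so $\mathbb E|U-\widehat U|\ge0.01$.

**(ii)** The construction adapts Drori's observation [26] that a smooth convex function on a convex set need not extend to the whole space with the same smoothness constant.

Let $0<\varepsilon<1$ and $\ell=\log(1+1/\varepsilon)$. Choose $b\in\mathcal C_c^\infty((-1,2))$ with $0\le b\le2$ and $b(t)=\varepsilon/(1+\varepsilon-t)$ on $[0,1]$. Put $B(t)=\int_{-\infty}^tb$, and let $\alpha''=b^2$. Define
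$$
\Psi(\zeta)=\alpha(t)+\tfrac{\varepsilon^2}2|\zeta|^2+\chi(|z|)\Big(\tfrac12B(t)(|z|^2-1)+\tfrac18(|z|^2-1)^2\Big).
$$
Its Hessian is bounded independently of $n$. On $|z|=1$,
$$
\nabla^2\Psi=\binom bz\binom bz^{\!\top}+\operatorname{diag}(0,BI)+\varepsilon^2I,
$$
which lies between $\varepsilon^2I$ and $12I$. Hence $U=\nabla\Psi/(13\gamma)$ satisfies the spectral condition on a shell whose width depends only on $\varepsilon$.

Suppose that, along a sequence of dimensions, there are $\gamma'$-cocoercive gradients $\nabla\psi_n$ with $\mathbb E|\nabla\psi_n-U|^2\to0$. Averaging $\psi_n$ over orthogonal transformations of $z$ preserves both properties. The error $|\nabla\psi_n-U|$ is then a function of $(t,|z|)$, Lipschitz uniformly in $n$. Since $|z|\to1$ in probability, the error tends to zero uniformly on $\{0\le t\le1,\ |z|=1\}$.

For a unit vector $e$, put $\zeta_0=(0,e)$ and $\zeta_1=(1,e)$. Since $\psi_n$ is convex on the whole space and its gradient is $1/\gamma'$-Lipschitz,
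$$
\psi_n(\zeta_1)-\psi_n(\zeta_0)-\langle\nabla\psi_n(\zeta_0),\zeta_1-\zeta_0\rangle\ge\tfrac{\gamma'}2|\nabla\psi_n(\zeta_1)-\nabla\psi_n(\zeta_0)|^2.
$$
Both sides depend only on the gradient along the segment $[\zeta_0,\zeta_1]$. So the inequality passes to $\Psi/(13\gamma)$. Since $\int_0^1(1-t)b^2\,dt\le\varepsilon^2\ell$ and $\int_0^1b\,dt=\varepsilon\ell$, it gives
$$
\ell+\frac12\ge\frac{\gamma'}{26\gamma}\,\ell^2.
$$
This fails once $\varepsilon$ is small enough in terms of $\gamma'/\gamma$. For such a fixed $\varepsilon$, the distance is therefore bounded below for all large $n$. ∎
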